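# Complete causal screening in dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal screening uses local independence tests to find a supergraph of the causal structure of a partially observed dynamical system. Its output has been guaranteed to be exact only at processes without latent confounding. We give a screening algorithm which, under faithfulness, is sound on every graph and complete with polynomially many tests on three large classes of graphs. With $n$ observed processes, it needs $O(n^2)$ tests if Markov blankets have bounded size, $O(n^{r+3})$ tests if each blanket contains at most $r$ non-ancestors, and $O(n^{h+3})$ tests if at most $h$ processes are confounded. Feedback is unrestricted. The first bound is optimal up to a constant, and the other two are optimal up to fixed powers of $n$. We also show that sparsity alone is not enough: complete learning requires exponentially many tests on graphs of bounded degree.

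## 1 INTRODUCTION

The causal structure of a dynamical system can be learned by testing local independence, even when some coordinate processes are unobserved. Existing methods trade informative output against the number of tests. The algorithm of Mogensen et al. (2018) is complete, but it checks conditions that range over all conditioning sets. The algorithm of Meek (2014) is not complete. Mogensen (2020) showed that deleting an edge only after finding a separating set is sound under ancestral faithfulness. His causal screening (CS) algorithm does this with at most $2n(n-1)$ tests, and it is guaranteed to find the parents of unconfounded processes.

Later work exposed a computational obstacle to completeness. Deciding Markov equivalence of the relevant graphs is coNP-complete, also when they are sparse, which led Mogensen (2023a) to propose coarser learning targets. Integer programming has recently been used to fit these graphs exactly (arXiv:2612.26653). To our knowledge, the number of tests needed for complete learning has not been determined.

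In this paper, we strengthen the guarantee of Mogensen (2020) from soundness to completeness. The central result is that every edge outside the learning target is refuted by one test or by a pair of tests, with conditioning sets taken from the blanket of the node to which the edge points. We then show how to search for these tests, and we prove lower bounds for all algorithms that use a local independence oracle. A simpler version of the algorithm needs only the assumptions of Mogensen (2020).

Several ingredients come from earlier work. Markov blankets have been used to restrict conditional independence tests in the presence of latent variables (Pellet and Elisseeff, 2008; Akbari et al., 2021) and cycles (Li et al., 2026). Our first step is the CM algorithm of Mogensen (2023b). It is well known that a variable which creates a dependence when conditioned on is a non-ancestor (Claassen and Heskes, 2011; Magliacane et al., 2016). Our contribution is that a restricted form of this rule is *complete* for local independence. The lower bounds use the familiar strategy of hiding an independence among many candidates (Akbari et al., 2021; Zhang et al., 2024; Franquesa Monés et al., 2026). They also reveal a difference from ancestral graphs, for which bounded degree does permit complete learning with polynomially many tests (Claassen et al., 2013).

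The supplementary material contains the proofs.

## 2 DYNAMICAL SYSTEMS

Let $X=(X^v)_{v\in V}$ be a stochastic process with causal graph $\mathcal D_0=(V,E)$. This directed graph may have cycles, and it contains every loop $v\to v$. In a linear Hawkes process, for instance, $\alpha\to\beta$ means that $\alpha$-events enter the intensity of $\beta$. We observe the coordinates in $O\subseteq V$ and write $n=|O|$. Braces around singletons are often omitted.

### 2.1 PARENT GRAPHS

**Definition 1** (Parent graph; Mogensen, 2020). The *parent graph* $\mathcal P$ has node set $O$. It contains all loops, and it contains $\alpha\to\beta$ when $\mathcal D_0$ has a directed path from $\alpha$ to $\beta$ with no observed interior node.

### 2.2 LOCAL INDEPENDENCE

Let $\lambda^\beta$ be the intensity or drift of $X^\beta$, and let $\mathcal F^C_t$ be the history of the coordinates in $C$. The set $B$ is *locally independent* of $A$ given $C$ if, for each $\beta\in B$, the process $\mathrm E(\lambda_t^\beta\mid\mathcal F_t^{A\cup C})$ has an $\mathcal F^C_t$-adapted version. We collect these statements in a set $\mathcal I$ of triples $\langle A,B\mid C\rangle$.

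A *test* asks an oracle whether a triple of subsets of $O$ belongs to $\mathcal I$. We use no other information about the process, so the results are not tied to a model class.

## 3 GRAPH THEORY AND INDEPENDENCE MODELS

A *directed mixed graph* (DMG) has edges $\to$ and $\leftrightarrow$. All DMGs that we work with contain every directed loop. Bidirected loops then have no effect on separation, and we ignore them. The sets $\mathrm{pa}(A)$, $\mathrm{an}(A)$ and $\mathrm{de}(A)$ of parents, ancestors and descendants all contain $A$. We call $A$ *ancestral* if $\mathrm{an}(A)=A$. An interior occurrence of a node on a walk is a *collider* if both adjacent edges have a head there, and a *noncollider* otherwise.

**Definition 2** ($\mu$-separation). A nontrivial walk from $\gamma$ to $\delta$ is *$\mu$-connecting* given $C$ if it ends with a head at $\delta$, its colliders lie in $\mathrm{an}(C)$, and neither $\gamma$ nor any noncollider lies in $C$. We write $A\perp_\mu B\mid C$ if no such walk leads from $A$ to $B$.

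Throughout, we assume the *global Markov property*: every $\mu$-separation in $\mathcal D_0$ belongs to $\mathcal I$. *Faithfulness* is the converse. The weaker property of *ancestral faithfulness* requires only that $\langle\alpha,\beta\mid C\rangle\notin\mathcal I$ whenever a directed path from $\alpha$ to $\beta$ is $\mu$-connecting given $C$.

Two DMGs are *Markov equivalent* if they have the same $\mu$-separations. We use the following published result.

**Theorem 3** (Mogensen and Hansen, 2020). The latent projection $\mathcal G_0$ of $\mathcal D_0$ is a DMG on $O$ with directed part $\mathcal P$, and it has the same $\mu$-separations among subsets of $O$ as $\mathcal D_0$. Its Markov equivalence class has a member $\bar{\mathcal G}$ which contains every other member.

A node is *confounded* if it has a bidirected edge to another node in $\mathcal G_0$. Every DMG above occurs as a latent projection, since each bidirected edge can be replaced by an unobserved common parent.

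Let $\bar{\mathcal D}$ be the directed part of $\bar{\mathcal G}$. Following Mogensen (2020), we call an algorithm *complete* if it outputs $\bar{\mathcal D}$. The *separability graph* $\mathcal S$ contains $\alpha\to\beta$ when no $C\subseteq O\setminus\alpha$ gives $\alpha\perp_\mu\beta\mid C$. Thus

$$\mathcal P\subseteq\bar{\mathcal D}\subseteq\mathcal S .$$

## 4 NEW LEARNING ALGORITHMS

### 4.1 BLANKETS

**Definition 4** (District). Let $A$ be ancestral and $\delta\in A$. The *district* $\mathrm{dis}_A(\delta)$ consists of $\delta$ and the nodes joined to it by a bidirected path inside $A$. We let

$$K_A(\delta)=\mathrm{pa}(\mathrm{dis}_A(\delta)).$$

Then $\mathrm{dis}_A(\delta)\subseteq K_A(\delta)\subseteq A$, and $K_A(\delta)$ grows with $A$.

> **Subalgorithm 1: Blanket step.** For every $\beta\in O$, compute the *blanket*
> $$\mathrm{bl}(\beta)=\{\beta\}\cup\{\alpha\ne\beta:\langle\alpha,\beta\mid O\setminus\alpha\rangle\notin\mathcal I\}.$$
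> Return the graph with edges $\alpha\to\beta$ for $\alpha\in\mathrm{bl}(\beta)$.

Under faithfulness, $\mathrm{bl}(\beta)=K_O(\beta)$ in $\mathcal G_0$ (Lemma 14). We let

$$r(\beta)=|\mathrm{bl}(\beta)\setminus\mathrm{an}(\beta)|.$$

This number is zero if $\beta$ is unconfounded. It is also zero if $\mathcal P$ is strongly connected, whatever the confounding.

The remaining steps use a *search family* $\mathcal M(\beta)$ for each $\beta$. This is a collection of subsets of $O$ that contain $\beta$. The following two families can be computed from the blankets.

**Definition 5** (Search families).

(a) $\mathcal R_r(\beta)$ consists of the sets $M$ with $\beta\in M\subseteq\mathrm{bl}(\beta)$ and $|\mathrm{bl}(\beta)\setminus M|\le r$.

(b) For $T\subseteq H\subseteq O$, construct $\mathrm{cl}(T,H)$ by starting from $T$ and repeatedly adding any node outside $H$ whose blanket meets the current set. The family $\mathcal H_h(\beta)$ consists of those sets $(O\setminus\mathrm{cl}(T,H))\cup v$, with $|H|\le h$ and $v\in O$, that contain $\beta$.

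We write $N(a,r)=\sum_{j=0}^r\binom aj$.

### 4.2 PARENT LEARNING

> **Subalgorithm 2: Parent step.** For every $\beta$, every $M\in\mathcal M(\beta)$ and every $\alpha\in M\setminus\beta$, delete $\alpha\to\beta$ if $\langle\alpha,\beta\mid M\setminus\alpha\rangle\in\mathcal I$.

Running Subalgorithms 1 and 2 is called *blanket screening* (BS). It is a simple screening algorithm in the sense of Mogensen (2020), because each deletion is justified by a separating set.

**Theorem 6.**

(i) Assume ancestral faithfulness. For any search families, the output of BS contains $\mathcal P$ and gives the true parent set of every unconfounded node. If at most $h$ nodes are confounded and $\mathcal H_h$ is used, the output is also contained in $\mathcal S$. This takes at most $n^3(2n+1)^h$ tests.

(ii) Assume faithfulness and use $\mathcal R_r$. If $r(\beta)\le r$, then $\beta$ has the same parents in the output as in $\mathcal S$. If all blankets have size at most $k$, where $k\geq2$, the number of tests is at most
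$$n(n-1)+n(k-1)N(k-2,r).$$

Removing edges that have no separating set requires a stronger assumption.

**Proposition 7.** Suppose that the output of an algorithm contains the parent graph for every set of triples $\mathcal I$ which is Markov and ancestrally faithful to a directed graph. Then the algorithm never deletes an edge $\alpha\to\beta$ for which $\langle\alpha,\beta\mid C\rangle\notin\mathcal I$ for all $C\subseteq O\setminus\alpha$.

### 4.3 ANCESTRY PROPAGATION

If $\alpha$ is a parent of $\beta$, conditioning on $\alpha$ cannot create a dependence in a test that already involves $\beta$. The next step looks for violations of this rule. A pair $(\gamma,\delta)$ of distinct nodes is *admissible* for $(\beta,M)$ if $\delta=\beta$ or if both nodes lie in $M$.

> **Subalgorithm 3: Ancestry step.** For every $\beta$, every $M\in\mathcal M(\beta)$ and every $\alpha\notin M$ with $M\cup\alpha\in\mathcal M(\beta)$, delete $\alpha\to\beta$ if some admissible pair with $\gamma\neq\alpha$ satisfies
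> $$\langle\gamma,\delta\mid M\setminus\gamma\rangle\in\mathcal I\quad\text{and}\quad\langle\gamma,\delta\mid (M\cup\alpha)\setminus\gamma\rangle\notin\mathcal I.$$

Running Subalgorithms 1, 2 and 3 is called BSAP. Answers are stored, so no test is repeated. The following is our main result.

**Theorem 8.** Assume faithfulness. For any search families, the output of BSAP contains $\bar{\mathcal D}$. Moreover:

(i) If $\mathcal R_r$ is used and $r(\beta)\le r$, then $\beta$ has the same parents in the output as in $\bar{\mathcal D}$. If all blankets have size at most $k$, the number of tests is at most
$$n(n-1)+n\big(n-1+(k-1)^2\big)N(k-1,r).$$

(ii) If $\mathcal H_h$ is used and at most $h$ nodes are confounded, the output equals $\bar{\mathcal D}$. The number of tests is at most $n^3(2n+1)^h$.

(iii) If the condition of (i) holds at every node, or the condition of (ii) holds, the bidirected edges of $\bar{\mathcal G}$ can be found within the same bound.

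Using all subsets of each blanket requires no prior knowledge of the graph.

**Corollary 9.** Under faithfulness, BSAP with $\mathcal R_{n-1}$ is complete on every graph. It uses $O(2^kn(n+k^2))$ tests, where $k$ is the size of the largest blanket.

This is polynomial for $k=O(\log n)$. If districts have at most $s$ nodes and each node has at most $d$ other parents, then $k\le s(d+1)$.

A sparse graph may still have a large district. In that case, small conditioning sets give a weaker guarantee.

**Proposition 10.** Assume faithfulness, and suppose that every node has at most $\Delta$ parents in $\mathcal S$, itself included. Let $\mathcal M(\beta)$ consist of the subsets of $\mathrm{bl}(\beta)$ that contain $\beta$ and have size at most $\Delta+1$. Then the output of BSAP lies between $\bar{\mathcal D}$ and $\mathcal S$. For fixed $\Delta$, it uses $O(n^{\Delta+2})$ tests.

## 5 LOWER BOUNDS AND COMPARISON

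### 5.1 LOWER BOUNDS

In the next theorem the oracle is faithful. An algorithm may know the class of graphs, choose tests adaptively, and test triples of arbitrary sets.

**Theorem 11.** A deterministic algorithm whose output always lies between $\mathcal P$ and $\mathcal S$ needs at least the following numbers of tests in the worst case.

(a) $\lfloor n/k\rfloor\,k(k-1)N(k-2,r)$ on graphs with $|\mathrm{bl}(\beta)|\le k$ and $r(\beta)\le r$ for all $\beta$, where $3\le k\le n$ and $0\le r\le k-3$. Without a bound on $r(\beta)$, the number is $\lfloor n/k\rfloor\,k(k-1)2^{k-2}$.

(b) $\binom n{h-1}$ on graphs with at most $h$ confounded nodes, where $3\le h\le n$.

(c) $\binom n{\lfloor n/2\rfloor}$ on graphs whose districts have at most two nodes, where $n\ge4$.

These bounds apply to complete algorithms. For $m\ge2$, a complete algorithm also needs at least the following numbers of tests.

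(d) $\binom m2$ on graphs with $n=2m$ nodes and blankets of size at most three.

(e) $2^{m-2}$ on graphs with $n=6m+5$ nodes in which every node is incident with at most nine edges besides loops and has at most 15 parents in $\mathcal S$.

For randomized algorithms with error probability at most $1/3$, one third of each bound holds in expectation.

Parts (c) and (e) explain the role of the blanket size: neither small districts nor small degrees suffice on their own. Part (e) also shows that Proposition 10 cannot be strengthened to completeness.

### 5.2 COMPARISON OF ALGORITHMS

When $k$ divides $n$, the bound for BS in Theorem 6(ii) exceeds the lower bound in Theorem 11(a) by exactly the $n(n-1)$ tests of the blanket step. For complete learning, the bounds compare as follows.

| Class | BSAP | Any algorithm |
|---|---|---|
| blanket size at most $k$, fixed $k\ge3$ | $O(n^2)$ | $\Omega(n^2)$ |
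| blanket size at most $k$, any $k\geq3$ | $O(2^kn(n+k^2))$ | $\Omega(2^knk)$ |
| $r(\beta)\le r$, fixed $r$ | $O(n^{r+3})$ | $\Omega(n^{r+2})$ |
| at most $h$ confounded nodes, fixed $h\geq3$ | $O(n^{h+3})$ | $\Omega(n^{h-1})$ |

The gain over earlier screening methods is visible on four nodes. Let $\mathcal G_0$ consist of $\alpha\to\epsilon\to\beta$ and $\alpha\to\gamma\leftrightarrow\beta$. No test made by CS removes an edge into $\beta$. The variants CSAP and CSAPC of Mogensen (2020) do no better, since their propagation steps need some edge into $\beta$ to be absent already. No simple screening algorithm can delete $\gamma\to\beta$.

Here $r(\beta)=1$, and BSAP considers $M=\{\alpha,\epsilon,\beta\}$. It finds $\alpha\perp_\mu\beta\mid\{\epsilon,\beta\}$ and deletes $\alpha\to\beta$. The separation fails when $\gamma$ is added, so it also deletes $\gamma\to\beta$. Only the true parents remain.

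## 6 DISCUSSION

We have shown that two deletion rules recover all directed structure that is identifiable from local independence. For bounded blankets, this costs the same order of tests as CS. The search can be stopped at any time, since every deletion is sound whether or not the assumed bound on $r$ or $h$ is correct.

The results concern oracle tests. Subalgorithm 1 conditions on many processes, which is statistically demanding, and we give no finite-sample guarantee. The upper and lower bounds differ by a factor of $O(n)$ in the second and third rows of the table, and by $O(n^4)$ in the last row. Finally, the lower bounds do not apply to methods that use features of the distribution other than local independence.

---

# Supplementary material

## A GRAPH THEORY

Let $\mathcal G$ be a DMG on $O$ with all directed loops. We write $\gamma\rightsquigarrow\delta\mid C$ if there is a $\mu$-connecting walk from $\gamma$ to $\delta$ given $C$. The lemmas in this section are versions of known results on augmentation and inducing paths (Richardson, 2003; Didelez, 2008; Mogensen and Hansen, 2020). We prove them in the form that we need.

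**Lemma 12.** Suppose that a nontrivial walk from $\gamma\notin C$ ends with a head at $\delta$, has no noncollider in $C$, and has all its colliders in $\mathrm{an}(C\cup\{\gamma,\delta\})$. Then $\gamma\rightsquigarrow\delta\mid C$.

*Proof.* Call a collider bad if it is outside $\mathrm{an}(C)$. Directed paths from a bad collider avoid $C$. If some bad collider is an ancestor of $\gamma$, take the last one, $c$, and replace the walk up to $c$ by a possibly trivial path $\gamma\leftarrow\cdots\leftarrow c$. Any remaining bad collider is an ancestor of $\delta$. Take the first one, $c'$, and replace the rest of the walk by a possibly trivial path $c'\to\cdots\to\delta$. The result is $\mu$-connecting. ∎

**Lemma 13.** Let $A=\mathrm{an}(C\cup\{\gamma,\delta\})$. Then $\gamma\rightsquigarrow\delta\mid C$ if and only if there is a *chain* $\gamma=v_0,\ldots,v_m$ in $A\setminus C$, with $m\ge0$, such that any two consecutive nodes lie in a common set $K_A(c)$ and $v_m\in K_A(\delta)$.

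*Proof.* Every node on a $\mu$-connecting walk is an ancestor of an endpoint or of a collider, so it lies in $A$. List $\gamma$ followed by the noncolliders. Two consecutive entries are either adjacent or joined through colliders in a single district. In both cases they lie in a common set $K_A(c)$. The last segment has a head at $\delta$, so the last entry lies in $K_A(\delta)$.

Conversely, $u,v\in K_A(c)$ gives a walk $u\to d\leftrightarrow\cdots\leftrightarrow d'\leftarrow v$ in $A$, where the bidirected part may be trivial. Likewise, $v_m\in K_A(\delta)$ gives a walk $v_m\to d\leftrightarrow\cdots\leftrightarrow\delta$. Concatenate these walks and apply Lemma 12. ∎

**Lemma 14.**

(i) Let $A$ be ancestral, $\gamma,\delta\in A$ and $K_A(\delta)\subseteq M\subseteq A$. Then $\gamma\rightsquigarrow\delta\mid M\setminus\gamma$ if and only if $\gamma\in K_A(\delta)$.

(ii) We have $\alpha\rightsquigarrow\beta\mid C$ for all $C\subseteq O\setminus\alpha$ if and only if $\alpha\in K_{\mathrm{an}(\alpha,\beta)}(\beta)$.

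(iii) If $\alpha\in\mathrm{an}(C\cup\{\gamma,\delta\})$ and $\gamma\rightsquigarrow\delta\mid C\cup\alpha$, then $\gamma\rightsquigarrow\delta\mid C$.

*Proof.* (i) The set $A_1=\mathrm{an}(M\cup\gamma)$ lies in $A$ and contains $\mathrm{dis}_A(\delta)$, so $K_{A_1}(\delta)=K_A(\delta)$. If $\gamma$ belongs to this set, it forms a chain by itself. Otherwise the set is contained in $M\setminus\gamma$, and no chain can end in it.

(ii) If $\alpha\in K_{\mathrm{an}(\alpha,\beta)}(\beta)$, then $\alpha$ forms a chain by itself for every $C\not\ni\alpha$. Otherwise, apply (i) with $M=A=\mathrm{an}(\alpha,\beta)$.

(iii) The set $A$ in Lemma 13 is the same for both statements, and a chain that avoids $C\cup\alpha$ avoids $C$. ∎

## B COMPLETE LEARNING

We first give conditions under which an edge can be added to a graph. We then show that BSAP detects every failure of these conditions.

**Lemma 15.** Let $\alpha\ne\beta$. Adding $\alpha\to\beta$ to $\mathcal G$ gives a Markov equivalent graph if the following conditions hold in $\mathcal G$.

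(A1) $\alpha\in K_{\mathrm{an}(\alpha,\beta)}(\beta)$.

(A2) For every ancestral $A$ with $\beta\in A$ and $\alpha\notin A$, the set $Y=\mathrm{an}(\alpha)\setminus A$ satisfies

- $\mathrm{pa}(Y)\cap A\subseteq K_A(\beta)$, and
- $K_A(\delta)=K_A(\beta)$ for every $\delta\in A$ with a bidirected edge to $Y$.

*Proof.* Let $\mathcal G'$ be the enlarged graph. Connecting walks in $\mathcal G$ remain connecting in $\mathcal G'$. Conversely, suppose that $\gamma\rightsquigarrow\delta\mid C$ in $\mathcal G'$. Let $A$ and $A'$ be the ancestors of $C\cup\{\gamma,\delta\}$ in $\mathcal G$ and $\mathcal G'$, respectively. If $\beta\notin A$, then $A'=A$ and the graphs agree on this set, so Lemma 13 gives the claim.

If $\beta\in A$, then $A'=A\cup\mathrm{an}_{\mathcal G}(\alpha)$. By (A1), $\alpha\in K_{A'}(\beta)$ already holds in $\mathcal G$, so all sets $K_{A'}(c)$ are the same in the two graphs. This settles the case $\alpha\in A$.

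Assume that $\alpha\notin A$, so that $A'=A\cup Y$. Call $K_{A'}(c)$ *mixed* if $\mathrm{dis}_{A'}(c)$ meets $Y$. A set which is not mixed equals $K_A(c)$ and contains no node of $Y$.

Consider a district of $A'$ that meets $Y$. Each of its nodes $d\in A$ is joined, by a possibly trivial bidirected path in $A$, to a node with a bidirected edge to $Y$. Hence $K_A(d)=K_A(\beta)$ by (A2). Together with the first part of (A2), this shows that the nodes of $A$ in any mixed set all lie in $K_A(\beta)$.

Take a chain in $A'\setminus C$ and delete its nodes in $Y$. Two consecutive remaining nodes either share a set which is not mixed, or each lies in a mixed set. In the second case both lie in $K_A(\beta)$. If $K_{A'}(\delta)$ is not mixed, the last node of the chain is kept and lies in $K_A(\delta)$. If it is mixed, the last remaining node lies in a mixed set, and hence in $K_A(\beta)=K_A(\delta)$. We have a chain in $A\setminus C$, so $\gamma\rightsquigarrow\delta\mid C$ in $\mathcal G$. ∎

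For the rest of this section, $\mathcal G=\mathcal G_0$ and $H$ is its set of confounded nodes. For an ancestral set $A$, define

$$A^*=O\setminus\mathrm{de}(H\setminus A).$$

This set is ancestral, contains $A$, and has the same confounded nodes as $A$. Therefore $(A^*)^*=A^*$ and

$$K_{A^*}(\delta)=K_A(\delta)\qquad\text{for all }\delta\in A.\tag{1}$$

**Definition 16.** The family $\mathcal M(\beta)$ is *sufficient* if, for every ancestral $A\ni\beta$, there is a set $M$ with $K_A(\beta)\subseteq M\subseteq A^*$ such that $M\cup v\in\mathcal M(\beta)$ for all $v\in\mathrm{bl}(\beta)$.

Taking $v=\beta$ shows that $M$ itself belongs to the family.

**Lemma 17.**

(i) Under faithfulness, $\mathcal R_r(\beta)$ is sufficient if $r(\beta)\le r$.

(ii) If $|H|\le h$ and $\mathrm{bl}(v)=\mathrm{pa}(v)$ for all $v\notin H$, then $\mathcal H_h(\beta)$ is sufficient.

*Proof.* (i) Take $M=A^*\cap\mathrm{bl}(\beta)$. It contains $K_A(\beta)$, since $\mathrm{bl}(\beta)=K_O(\beta)$. It omits from the blanket only non-ancestors of $\beta$, and so do its supersets inside the blanket.

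(ii) We claim that $\mathrm{cl}(H\setminus A,H)=\mathrm{de}(H\setminus A)$. Each node added to the closure is a child of an earlier node, which gives one inclusion. For the other, a directed path from $H\setminus A$ never enters $A$. Its confounded nodes therefore belong to $H\setminus A$, and its other nodes are added in turn. We can thus take $M=A^*$. ∎

**Proposition 18.** Let $\mathcal M(\beta)$ be sufficient and let $\alpha\ne\beta$. If (A1) fails, BS deletes $\alpha\to\beta$. Under faithfulness, if (A1) holds and (A2) fails, BSAP deletes $\alpha\to\beta$.

*Proof.* We may assume that $\alpha\in\mathrm{bl}(\beta)$. If (A1) fails, choose $M$ as in Definition 16 for $A=\mathrm{an}(\alpha,\beta)$. By (1) and Lemma 14(i), applied in $A^*$, we have $\alpha\perp_\mu\beta\mid M\setminus\alpha$. By the Markov property, the parent step deletes the edge when it considers $M\cup\alpha$.

Now suppose that (A1) holds and that (A2) fails at $A$, with $Y=\mathrm{an}(\alpha)\setminus A$. By (A1), there is a walk

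$$\alpha\to c\leftrightarrow\cdots\leftrightarrow\beta\tag{2}$$

inside $\mathrm{an}(\alpha,\beta)$. As $\alpha\notin A$, its child $c$ is not in $A$. Thus $c\in Y$ and $c\neq\beta$, so $c$ is confounded. It follows that $\alpha\in\mathrm{de}(H\setminus A)$, that is, $\alpha\notin A^*$.

*Step 1: (A2) also fails at $A^*$.* If $Y\cap A^*=\emptyset$, the set $Y$ is unchanged, and the failure persists by (1). Otherwise, a directed path from $Y\cap A^*$ to $\alpha$ has an edge $z\to z'$ leaving $A^*$. Then $z\in A^*$ is a parent of $\mathrm{an}(\alpha)\setminus A^*$. The path avoids $A$, and $K_{A^*}(\beta)\subseteq A$ by (1). Hence $z\notin K_{A^*}(\beta)$, which violates (A2).

We may therefore assume that $A=A^*$, and we redefine $Y$ accordingly. We still have $c\in Y$. Choose $M$ as in Definition 16. Then $K_A(\beta)\subseteq M\subseteq A$, and both $M$ and $M\cup\alpha$ lie in $\mathcal M(\beta)$.

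*Step 2: a criterion for dependence.* Let $\gamma\in A$ and $\delta\in M$. Suppose that there are walks

$$\gamma\to d_1\leftrightarrow\cdots\leftrightarrow d_j=y\qquad\text{and}\qquad y'\leftrightarrow\cdots\leftrightarrow\delta\tag{3}$$

with $j\geq1$ and $y,y'\in Y$, all of whose nodes lie in $M\cup\gamma\cup\mathrm{an}(\alpha,\beta)$. Join them by the possibly trivial directed paths $y\to\cdots\to\alpha\leftarrow\cdots\leftarrow y'$, which lie in $Y$. All noncolliders of the resulting walk are in $Y\setminus\alpha$, and hence outside $M\cup\alpha$. All colliders are in $\mathrm{an}(M\cup\{\alpha,\gamma\})$, because $\beta\in M$. Lemma 12 gives

$$\gamma\rightsquigarrow\delta\mid(M\cup\alpha)\setminus\gamma.$$

It remains to find an admissible pair with walks as in (3) and with $\gamma\perp_\mu\delta\mid M\setminus\gamma$.

*Step 3: first case.* Suppose that some $\gamma\in A\setminus K_A(\beta)$ has a walk $\gamma\to d_1\leftrightarrow\cdots\leftrightarrow d_j$ with $d_j\in Y$ and $d_1,\ldots,d_{j-1}\in A$. If any of $d_1,\ldots,d_{j-1}$ is outside $K_A(\beta)$, replace $\gamma$ by the last such node and start the walk with its loop. We may thus assume that these nodes lie in $K_A(\beta)\cup\gamma$.

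Take $\delta=\beta$, and use the bidirected part of (2) as the second walk in (3). The pair is admissible, and $\gamma\perp_\mu\beta\mid M\setminus\gamma$ by Lemma 14(i).

*Step 4: second case.* Suppose that there is no such $\gamma$. Then $\mathrm{pa}(Y)\cap A\subseteq K_A(\beta)$, and $K_A(\delta)\subseteq K_A(\beta)$ for every $\delta\in A$ with a bidirected edge to $Y$. Since (A2) fails, one such $\delta$ admits a node $\gamma\in K_A(\beta)\setminus K_A(\delta)$.

The nodes $\gamma$ and $\delta$ are distinct and lie in $M$, so the pair is admissible. As $K_A(\delta)\subseteq M\subseteq A$, Lemma 14(i) gives $\gamma\perp_\mu\delta\mid M\setminus\gamma$. For the first walk in (3), go from $\gamma$ through $\mathrm{dis}_A(\beta)$ to $\beta$, and continue backwards along (2) to $c$. For the second, use the bidirected edge from $Y$ to $\delta$.

In both cases, faithfulness ensures that the ancestry step deletes $\alpha\to\beta$. ∎

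## C PROOFS

**Proof of Theorem 6.** We start with the soundness argument of Mogensen (2020). An edge $\alpha\to\beta$ of $\mathcal P$, with $\alpha\neq\beta$, corresponds to a directed path which is $\mu$-connecting given every $C\subseteq O\setminus\alpha$. By ancestral faithfulness, BS keeps this edge.

If $v$ is unconfounded, then $K_O(v)=\mathrm{pa}(v)$. Lemma 14(i) and the Markov property give $\mathrm{bl}(v)\subseteq\mathrm{pa}(v)$, and equality follows from soundness. Lemma 17(ii) therefore applies. An edge outside $\mathcal S$ violates (A1) by Lemma 14(ii), and it is deleted by Proposition 18.

There are $\sum_{j\le h}\binom nj2^j\le(2n+1)^h$ pairs $(T,H)$ in Definition 5. The families $\mathcal H_h(\beta)$ thus contain at most $n(2n+1)^h$ distinct sets in total. Each set $M$ gives at most $n(n-1)$ tests of the form $\langle\gamma,\delta\mid M\setminus\gamma\rangle$. With the blanket step included, the total is at most $n^3(2n+1)^h$. This proves (i).

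Under faithfulness, BS deletes no edge of $\mathcal S$. If $r(\beta)\le r$, it deletes all other edges into $\beta$, by Lemma 17(i) and Proposition 18. For each $\beta$, there are at most $k-1$ choices of $\alpha$, and each lies in at most $N(k-2,r)$ sets of $\mathcal R_r(\beta)$. This proves (ii). ∎

**Proof of Proposition 7.** Let $\mathcal D'$ have nodes $O\cup u$, where $u$ is unobserved. Its edges are the loops, the edge $\alpha\to\beta$, and $u\to v$ for all $v\in O$. Let $\mathcal I'$ consist of the $\mu$-separations of $\mathcal D'$ and the observed triples of $\mathcal I$.

Among subsets of $O$, the only separations in $\mathcal D'$ have $A\subseteq C$ or $B=\emptyset$, and these already belong to $\mathcal I$. So $\mathcal I'$ and $\mathcal I$ give the same oracle. The set $\mathcal I'$ is Markov to $\mathcal D'$. It is also ancestrally faithful, because $\alpha\to\beta$ is the only directed path between distinct observed nodes. The algorithm must therefore keep this edge. ∎

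**Proof of Theorem 8.** By faithfulness, the oracle reports the separations of $\bar{\mathcal G}$. Suppose that $\alpha\to\beta$ is in $\bar{\mathcal G}$. It is in $\mathcal S$, so BS keeps it. In the ancestry step, $\beta\in M$, so $\alpha$ is an ancestor of $M$ in $\bar{\mathcal G}$. Lemma 14(iii), applied in $\bar{\mathcal G}$, shows that the edge is kept there too.

If $\alpha\to\beta$ is not in $\bar{\mathcal G}$, adding it to $\mathcal G_0$ changes the equivalence class, by Theorem 3. By Lemma 15, (A1) or (A2) fails. Lemma 17 and Proposition 18 now give the completeness claims in (i) and (ii).

After the blanket step, every test has the form $\langle\gamma,\delta\mid M\setminus\gamma\rangle$ with $M\in\mathcal M(\beta)$ and $(\gamma,\delta)$ admissible. There are $n-1+(|M|-1)^2$ admissible pairs, and $|\mathcal R_r(\beta)|\le N(k-1,r)$. This gives the bound in (i). The count in the proof of Theorem 6(i) covers all tests in (ii).

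For (iii), let $\mathrm{bl}_M(\delta)$ consist of $\delta$ and those $\gamma\in M\setminus\delta$ with $\langle\gamma,\delta\mid M\setminus\gamma\rangle\notin\mathcal I$. Output $\alpha\leftrightarrow\beta$ if $\mathrm{bl}(\alpha)=\mathrm{bl}(\beta)$ and if $\mathrm{bl}_M(\alpha)=\mathrm{bl}_M(\beta)$ for all $M\in\mathcal M(\alpha)\cup\mathcal M(\beta)$ that contain both nodes. These tests have already been counted. If $\alpha\leftrightarrow\beta$ is in $\bar{\mathcal G}$, the two nodes share a district in every ancestral set containing them. Lemma 13 shows that the edge is output.

If $\alpha\leftrightarrow\beta$ is not in $\bar{\mathcal G}$, then $K_A(\alpha)\ne K_A(\beta)$ in $\mathcal G_0$ for some ancestral $A$ containing both nodes. Otherwise, adding the edge would change no ancestral set and no set $K_A(c)$, and Lemma 13 would give Markov equivalence.

By symmetry, take $\gamma\in K_A(\alpha)\setminus K_A(\beta)$, with a walk $\gamma\to d_1\leftrightarrow\cdots\leftrightarrow d_j=\alpha$ in $A$. As in Step 3 above, we may assume that all $d_i$ lie in $K_A(\beta)\cup\gamma$. If $\mathrm{bl}(\alpha)=\mathrm{bl}(\beta)$, then $\gamma\in\mathrm{bl}(\beta)$. With $M$ as in Definition 16, the set $M'=M\cup\gamma$ belongs to $\mathcal M(\beta)$ and contains the walk. Hence $\gamma\in\mathrm{bl}_{M'}(\alpha)$, while $\gamma\notin\mathrm{bl}_{M'}(\beta)$ by (1) and Lemma 14(i). The edge is not output. ∎

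Corollary 9 follows since $r(\beta)\le n-1$ and $N(k-1,n-1)=2^{k-1}$.

**Proof of Proposition 10.** The output contains $\bar{\mathcal D}$ by Theorem 8. Fix $\beta$, let $I$ be its parent set in $\mathcal S$, and put $Z(v)=K_{\mathrm{an}(v,\beta)}(\beta)\subseteq\mathrm{bl}(\beta)$. By Lemma 14(ii), $v\in I$ if and only if $v\in Z(v)$. Also, $v\in Z(u)$ implies $v\in\mathrm{an}(u,\beta)$, and hence $Z(v)\subseteq Z(u)$.

Let $\alpha\in\mathrm{bl}(\beta)\setminus I$. If $Z(\alpha)\subseteq I$, then $Z(\alpha)\cup\alpha$ belongs to the family, and the parent step deletes $\alpha\to\beta$ by Lemma 14(i).

Otherwise, choose $\gamma\in Z(\alpha)\setminus I$ with $|Z(\gamma)|$ minimal. A node $\gamma'\in Z(\gamma)\setminus I$ would lie in $Z(\alpha)$ and satisfy $Z(\gamma')\subseteq Z(\gamma)\setminus\gamma'$. Hence $M=Z(\gamma)$ is contained in $I$. Both $M$ and $M\cup\alpha$ belong to the family, and $\gamma\ne\alpha$. Lemma 14(i) gives $\gamma\perp_\mu\beta\mid M$. Since $\gamma\in Z(\alpha)$, Lemma 13 gives $\gamma\rightsquigarrow\beta\mid M\cup\alpha$. The ancestry step deletes $\alpha\to\beta$.

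For each $\beta$, there are $O(n^\Delta)$ sets, each with at most $n-1+\Delta^2$ admissible pairs. ∎

**Proof of Theorem 11.** In each part we give a baseline graph and $L$ alternatives with two properties. No output is acceptable for both the baseline and an alternative, and each test distinguishes the baseline from at most one alternative. A deterministic algorithm then needs $L$ tests on the baseline. On the baseline, a randomized algorithm must make a test distinguishing any given alternative with probability at least $1/3$. It therefore needs $L/3$ tests in expectation.

*Parts (a)–(c).* The baseline consists of $\lfloor n/k\rfloor$ disjoint complete directed graphs on $k$ nodes, with any remaining nodes isolated. To form an alternative, choose one block $W$, a set $U\subseteq W$ and distinct nodes $\alpha,\beta\in U$. Put $R=W\setminus U$. Delete $\alpha\to\beta$ and all directed edges from $R$ to $U$. If $R\ne\emptyset$, add $u\leftrightarrow\pi(u)$ for each $u\in U$, where one map $\pi:U\to R$ is fixed for each $U$.

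Nodes in different blocks are always separated, so consider two nodes of $W$ and a set $C$ that does not contain the source. They are connected in the baseline. In the alternative, we need only check the pairs whose edge was deleted.

For $\rho\in R$ and $u\in U$, Lemma 12 applies to $\rho\to\pi(u)\leftrightarrow u$, because $\pi(u)\in\mathrm{an}(\rho)$. For the pair $(\alpha,\beta)$, there are four cases.

- If $C$ meets $R$, then $\alpha\to\pi(\beta)\leftrightarrow\beta$ is connecting.
- If $C$ omits some $v\in U\setminus\{\alpha,\beta\}$, then $\alpha\to v\to\beta$ is connecting.
- If $C$ omits $\beta$, then $\alpha\leftarrow\beta\to\beta$ is connecting.
- If $C\cap W=U\setminus\alpha$, the pair is separated, since $U$ is ancestral and $K_U(\beta)=U\setminus\alpha$.

A test $\langle A,B\mid C\rangle$ therefore distinguishes the two graphs only if $(\alpha,\beta)$ is the only pair in $A\times B$ which is connected in the baseline, and $C\cap W=U\setminus\alpha$. This determines the alternative. The edge $\alpha\to\beta$ must be kept for the baseline and deleted for the alternative.

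For (a), all blankets have size at most $k$. If $|R|\le r\le k-3$, then $U$ is strongly connected and $r(v)\le|R|$ for every $v$. Each block gives $k(k-1)\binom{k-2}j$ alternatives with $|R|=j$. Sum over $j\le r$, or over all $j$ if $r(v)$ is unrestricted. For (b), take $k=n$, $|U|=h-1$ and $\pi$ constant. For (c), take $k=n$, $|U|=\lfloor n/2\rfloor$ and $\pi$ injective.

*Part (d).* The baseline has a cycle $\alpha_1\to\cdots\to\alpha_m\to\alpha_1$ and edges $\alpha_i\to\beta_i$ and $\alpha_i\leftrightarrow\beta_i$ for each $i$. The alternative $\mathcal G_{ij}$, for $i<j$, omits $\alpha_i\to\beta_i$ and $\alpha_j\to\beta_j$. All blankets have size at most three.

If $C\cup\{\gamma,\delta\}\not\subseteq\{\beta_i,\beta_j\}$, its ancestors are the set itself and the cycle, in both graphs. The sets $K_A(c)$ also agree. By Lemma 13, the two graphs can differ on a pair $(\gamma,\delta)$ only if $\{\gamma,\delta\}=\{\beta_i,\beta_j\}$. In a distinguishing test, some pair is connected in the baseline and all such pairs are separated in the subgraph $\mathcal G_{ij}$. The test thus determines $\{i,j\}$.

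In $\mathcal G_{ij}$, we have $\beta_j\perp_\mu\beta_i\mid\beta_i$, while $\beta_j\leftrightarrow\alpha_j\to\cdots\to\alpha_i\leftrightarrow\beta_i$ is connecting given $\{\alpha_i,\beta_i\}$. By Lemma 14(iii), $\alpha_i\to\beta_i$ is not in the learning target of $\mathcal G_{ij}$. It is in that of the baseline.

*Part (e).* A *cell* is a complete directed graph on three nodes, one on each of *tracks* 1, 2 and 3. Layer 0 has one cell, $Q_0$. Each layer $j=1,\ldots,m$ has two cells, $Q_{j,0}$ and $Q_{j,1}$. Let $\beta$ and $\delta$ be the nodes of $Q_0$ on tracks 2 and 3. Add the following.

- A bidirected edge between any two nodes on the same track in consecutive layers.
- A bidirected edge between tracks 1 and 2 in each cell of layer $m$.
- A node $\phi$ with a directed edge into the track 1 node of $Q_0$.
- A node $\alpha$ with $\beta\leftrightarrow\alpha\leftrightarrow\delta$.

A *rung* is a bidirected edge between tracks 2 and 3 within a cell. The baseline has a rung in every cell except $Q_0$. For $x\in\{0,1\}^m$, the alternative $\mathcal G_x$ has rungs only in the cells $Q_{j,1-x_j}$.

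Each node is incident with at most nine edges besides its loop. By Lemma 14(ii), the parents in $\mathcal S$ of a cell node lie in its own cell or in an adjacent layer, apart from $\alpha$ and $\phi$ for the nodes of $Q_0$. The parents of $\alpha$ lie in $Q_0\cup\alpha$, and $\phi$ has only itself. Every node thus has at most 15 parents in $\mathcal S$.

All these graphs have the same ancestral sets. Such a set $A$ is a union of cells, possibly together with $\alpha$ and $\phi$. Regard cells in consecutive layers as adjacent, and call a connected component of the cells in $A$ a *segment*. Within a segment, each track is connected by bidirected edges. For a node $v$ in a segment, $K_A(v)$ therefore consists of the whole segment, of $\alpha$ if $\alpha\in\mathrm{dis}_A(v)$, and of $\phi$ if $\mathrm{dis}_A(v)$ contains the track 1 node of $Q_0$.

Rungs merge tracks 2 and 3 of a segment. This changes a set $K_A(v)$ only if $\alpha\notin A$ and the segment extends from layer 0 to layer $m$. In that case, the baseline has a rung in the segment, and so does $\mathcal G_x$ unless $A$ equals

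$$A_x=\{\phi\}\cup Q_0\cup Q_{1,x_1}\cup\cdots\cup Q_{m,x_m}.$$

By Lemma 13, a test with conditioning set $C$ can distinguish $\mathcal G_x$ from the baseline only if $\mathrm{an}(C\cup\{u,v\})=A_x$ for some nodes $u$ and $v$. The set $C$ then determines all but at most two coordinates of $x$. In this part, a test can thus distinguish up to four of the $2^m$ alternatives, and the counting argument gives $2^m/4$ tests.

It remains to check that the learning targets differ. In the baseline, $\alpha\to\beta$ satisfies (A1), since $\alpha\leftrightarrow\beta$. In (A2), we have $Y=\{\alpha\}$, which has no parent in $A$ and has bidirected edges only to $\beta$ and $\delta$. If the segment of $Q_0$ contains another cell, a rung puts $\beta$ and $\delta$ in the same district. Otherwise $K_A(\beta)=K_A(\delta)=Q_0$. By Lemma 15, $\alpha\to\beta$ belongs to the learning target of the baseline.

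In $\mathcal G_x$, we have $\phi\notin K_{A_x}(\delta)$ and $\phi\in K_{A_x\cup\alpha}(\delta)$. Lemma 14(i) gives

$$\phi\perp_\mu\delta\mid A_x\setminus\phi\qquad\text{and}\qquad\phi\rightsquigarrow\delta\mid(A_x\cup\alpha)\setminus\phi.$$

Since $\beta\in A_x$, Lemma 14(iii) excludes $\alpha\to\beta$ from the learning target of $\mathcal G_x$. ∎
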